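\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand\tv{\mathit{tv}}
\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand\lmc{\mathcal{M}}
\newcommand\ctl{\mathcal{C}}
\newcommand\Pair{\textsc{Pair}}

\begin{document}

\title{Fast-Forwarding Random Walks on Finite Groups for Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fast-Forwarding Random Walks on Finite Groups}
\institute{}
\maketitle

\begin{abstract}
The least $\delta$ for which a labelled Markov chain is $\epsilon,\delta$-differentially private can depend on runs of exponential length. We show that such runs can be skipped whenever their steps compose in a finite group. If the edges of a Markov chain carry elements of an arbitrary finite group $G$, then the product along the first $T$ steps can be sampled, up to total variation error $\eta$, in time polynomial in the size of the chain, $\log|G|$, $\log T$ and $1/\eta$. The only access to $G$ is through multiplication.

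As a consequence, the true $\delta$ of a labelled Markov chain can be approximated within additive error $\eta$ in randomised time polynomial in its size, $1/\eta$ and the expected number of steps at which hidden states can split or merge. For fixed $\epsilon$, randomised polynomial time with an NP oracle gives the same accuracy for programs that apply group operations under data-independent finite control and then produce one output, although these have exponentially many states. With monoids in place of groups, the latter problem is PSPACE-hard.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} asks that two neighbouring secrets give rise to similar distributions on observations. Chistikov, Murawski and Purser~\cite{CMP18} studied its approximate form for \emph{labelled Markov chains} (LMCs). There the secret is the initial state, the observation is an infinite trace, and the task is to find the least $\delta$ that goes with a given $\epsilon$. Comparing this number with a threshold is undecidable~\cite{Kie18}, so they bounded it from above by a bisimilarity distance.

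An upper bound does not tell us how private the system really is. To estimate the true $\delta$, one can sample a trace and compare its likelihoods under the two secrets, and for acyclic chains this takes polynomial time~\cite{Kie18}. Loops are the obstacle. A chain whose probabilities are written in binary may leak its secret over exponentially many steps. Repeated squaring of the transition matrix does not resolve this, because the observer must follow all candidate states along the \emph{same} trace. Even if each step merely permutes $n$ candidates, the observer performs a random walk on up to $n!$ permutations.

Our main result removes this obstacle for all finite groups. The outcome of $T$ steps of a random walk on a finite group $G$, with steps drawn independently or by a Markov chain, can be sampled within total variation error $\eta$ in time polynomial in the size of the chain, $\log|G|$, $\log T$ and $1/\eta$ (Theorem~\ref{thm:ff}). There is no assumption on commutativity, symmetry, mixing time or the smallest probability. The algorithm does not even inspect the group. It produces a short straight-line program for a random word that no group of the given order can tell apart from a genuine run.

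We draw two consequences for privacy. First, the true $\delta$ of an LMC can be approximated within $\eta$ in randomised time polynomial in the size of the LMC, $1/\eta$ and the expected number of its \emph{non-invertible} steps (Theorem~\ref{thm:lmc}). The number of hidden states and the lengths of runs are unrestricted. Second, we consider \emph{group programs}, such as shuffling protocols, in which a finite controller applies group operations to data that it does not read. Their loops can be eliminated at polynomial cost, up to error $\eta$. For fixed $\epsilon$, their $\delta$ can therefore be approximated in randomised polynomial time with an NP oracle (Theorem~\ref{thm:prog}). Invertibility is essential here: over monoids the problem is PSPACE-hard (Theorem~\ref{thm:monoid}). All our errors are additive and cost time polynomial in $1/\eta$.

\paragraph{\bf Related Work}
Chen and Kiefer~\cite{CK14} proved that the total variation distance of LMCs is approximable. With the precision given in binary, the problem is \#P-hard, and in PSPACE for terminating chains~\cite{Kie18}. These bounds were carried over to $\delta$ in~\cite{CMP19}. Recent approximation schemes for mixtures of Markov chains take time polynomial in the horizon itself~\cite{Fu26}. Ghazi et al.~\cite{GKKM22} achieve polylogarithmic time for repeated use of one mechanism, where privacy losses add up and hence commute. For Boolean programs, verifying privacy lies in the counting hierarchy in the absence of loops~\cite{GNP20} and is PSPACE-complete in their presence~\cite{BGG22}.

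The closest predecessor of Theorem~\ref{thm:ff} is Babai's algorithm~\cite{Bab91}, which samples a nearly uniform element of a finite group in time polynomial in $\log|G|$. That is the limiting distribution of the walk. To our knowledge, no such algorithm was known for its distribution at a prescribed time. The worst-case counterpart is hard: deciding whether a permutation is a product of at most $T$ given generators is PSPACE-complete~\cite{Jer85}. Pseudorandom generators for group products~\cite{INW94,KNP11} save random bits, but not multiplications.

Our proof borrows several ideas. Alternating squaring with sparsification is due to Peng and Spielman~\cite{PS14}, and Kyng and Sachdeva~\cite{KS16} analyse repeated sparsification as a martingale. These algorithms handle the graph explicitly, which here would cost time at least $|G|$. As in derandomised squaring~\cite{INW94,RV05}, we preserve marginals so that every error is a product of two differences. We bound the differences by entropy growth, following~\cite{EK10,BDKY15}. Maintaining a list of products is reminiscent of product replacement~\cite{CLMNO95}. The new ingredient is a pairing procedure that lengthens the list only additively, with an error that does not depend on the length of the list.

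Sections~\ref{sec:lmc} and~\ref{sec:dp} introduce the models and the privacy problem. Section~\ref{sec:ent} develops two estimates for walks on groups, which section~\ref{sec:ff} turns into the sampler. Section~\ref{sec:comp} applies it to privacy.

\section{Labelled Markov Chains}\label{sec:lmc}

All input probabilities are rational and written in binary. We allow algorithms to make random choices with rational probabilities; fair coins simulate these with exponentially small error.

\begin{definition}
An LMC $\lmc=\langle S,\Sigma,\mu,\ell\rangle$ consists of a finite set $S$ of states, a finite alphabet $\Sigma$, a distribution $\mu_s$ on $S$ for each $s\in S$, and a labelling $\ell:S\to\Sigma$. For an initial distribution $\pi$, we write $\nu_\pi$ for the law of the trace $\ell(s_0)\ell(s_1)\cdots\in\Sigma^\omega$.
\end{definition}

An \emph{edge} of $\lmc$ is a pair $(s,t)$ with $\mu_s(t)>0$. We identify a state with the distribution concentrated on it.

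\begin{definition}
A pair of labels $(a,b)$ is \emph{invertible} if the edges from $a$-labelled to $b$-labelled states form a partial injection. An edge $(s,t)$, or a step along it, is invertible if $(\ell(s),\ell(t))$ is.
\end{definition}

During an invertible step the observer's candidate states may be permuted, reweighted or ruled out. They do not split or merge.

To describe long runs we use a second kind of chain.

\begin{definition}
A \emph{control chain} $\ctl$ is a finite directed multigraph $(Q,E)$ with an initial state and positive edge probabilities. States without outgoing edges are \emph{final}. At every other state, the outgoing probabilities sum to $1$. The chain is \emph{terminating} if a final state is reachable from every state.
\end{definition}

A run of $\ctl$ is a word over $E$. A map $g$ from an alphabet to a group extends to words by multiplication.

\begin{definition}
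A \emph{group program} consists of a terminating control chain, a finite group $G$, a map $g:E\to G$ and an output circuit $f$. Elements of $G$ are bit strings of a fixed length, and multiplication is given by a circuit. The program denotes an LMC on $Q\times G$, in which an edge $e$ from $q$ to $q'$ leads from $(q,h)$ to $(q',h\,g(e))$. For final $q$, the state $(q,h)$ is absorbing and has label $f(q,h)$. All other states have a special blank label. \emph{Monoid programs} are defined likewise.
\end{definition}

The trace of such a program reveals exactly its running time and its output.

\section{Differential Privacy}\label{sec:dp}

\begin{definition}[\cite{CMP18}]
For $\alpha\ge1$ and initial distributions $\pi,\pi'$, let
\[
\delta(\pi,\pi')=\sup_{X}\big(\nu_\pi(X)-\alpha\,\nu_{\pi'}(X)\big),\qquad
\tv_\alpha(\pi,\pi')=\max\{\delta(\pi,\pi'),\delta(\pi',\pi)\},
\]
where $X$ ranges over measurable sets of traces. The pair $\pi,\pi'$ is \emph{$\epsilon,\delta$-differentially private} if $\tv_\alpha(\pi,\pi')\le\delta$ for $\alpha=e^\epsilon$.
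\end{definition}

We take $\alpha$ to be rational. Let $p(u)$ and $p'(u)$ be the probabilities that the trace starts with $u$, under $\pi$ and $\pi'$ respectively. With $r_+=\max(r,0)$, put
\[
\delta_t=\sum_{u\in\Sigma^{t+1}}\big(p(u)-\alpha p'(u)\big)_+
=\E_{u\sim p}\Big(1-\alpha\frac{p'(u)}{p(u)}\Big)_+ .
\]
These numbers increase to $\delta(\pi,\pi')$, because finite unions of cylinders approximate every event in the measure $\nu_\pi+\nu_{\pi'}$. An exponential horizon is enough (Appendix~\ref{app:horizon}).

\begin{lemma}\label{lem:horizon}
Given $\lmc$, $\alpha$ and a rational $\eta>0$, one can compute in polynomial time a positive integer $T$ in binary such that $\delta(\pi,\pi')\le\delta_T+\eta$ for all $\pi,\pi'$.
\end{lemma}

\subsection*{Example: Shuffling}

A mix holds $n$ messages and repeatedly permutes their positions. A finite controller chooses the permutations, some of them perhaps exponentially more rarely than others.

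Suppose first that each permutation is public and comes with a noisy reading, whose distribution depends on the new position of one sensitive message. Let a label record the controller's state, the permutation and the reading. Let a state be a label together with the position. This LMC has polynomial size and all its steps are invertible, so Theorem~\ref{thm:lmc} will estimate the leakage about the initial position in randomised polynomial time.

Suppose instead that the permutations are secret and the final arrangement is published. This is a group program over the symmetric group, and its LMC has $|Q|\cdot n!$ states. It is covered by Theorem~\ref{thm:prog}.

\section{Random Walks and Entropy}\label{sec:ent}

Fix a group $G$ of order at most $2^B$, where $B\ge1$. We work in the group algebra $\mathbb R[G]$ with the $\ell_1$ norm $\|\cdot\|$, which is submultiplicative. Distributions on $G$ are elements of this algebra, and their product is convolution.

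A \emph{rate list} $x$ is a finite family of entries $a$, each with a rate $x_a\ge0$ and an element $g_a\in G$. We put
\[
|x|=\sum_a x_a,\qquad L_x=\sum_a x_a(g_a-1).
\]
Elements of the form $L_x$ are called \emph{generators}. For a generator $L$, both $P_t=e^{tL}$ ($t\ge0$) and
\[
R(L)=(1-L)^{-1}=\int_0^\infty e^{-t}P_t\,dt
\]
are distributions on $G$. The \emph{geometric word} of $x$ is obtained by repeatedly appending an entry $a$ with probability $x_a/(1+|x|)$, or stopping with probability $1/(1+|x|)$. Expanding the inverse as a geometric series shows that its product has law $R(L_x)$. For generators $L,L'$ we have $R(L')-R(L)=R(L')(L'-L)R(L)$, and so
\begin{equation}\label{eq:lip}
\|R(L')-R(L)\|\le\|L'-L\|.
\end{equation}

When rates are exponentially large, we need a much finer estimate.

\begin{definition}
For a generator $L$, define a seminorm on $\mathbb R[G]$ by
\[
\|D\|_L^2=\int_0^\infty e^{-t}\big(\|P_tD\|^2+\|DP_t\|^2\big)\,dt .
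\]
\end{definition}

\begin{lemma}\label{lem:ent}
If $L=L_x$, then $\sum_a x_a\|g_a-1\|_L^2\le3B$.
\end{lemma}

\begin{proof}
Discard entries of rate zero. For $t>0$, the support of $P_t$ is the subgroup generated by the $g_a$. Let $H(t)$ be the entropy of $P_t$. Since $G$ is a group, $P_tg_a$ has the same entropy as $P_t$. Hence
\[
H'(t)=-\sum_{h}(P_tL)(h)\ln P_t(h)=\sum_a x_a\,\mathrm{KL}(P_tg_a\,\|\,P_t)\ge\frac12\sum_a x_a\|P_t(g_a-1)\|^2,
\]
by Pinsker's inequality. As $P_tL=LP_t$, the same holds for $(g_a-1)P_t$. The sum in the statement is therefore at most
\[
4\int_0^\infty e^{-t}H'(t)\,dt=4\int_0^\infty e^{-t}H(t)\,dt\le4\ln|G|\le3B .
\]
\qed
\end{proof}

We say that $\Delta\in\mathbb R[G]$ has \emph{cost at most $\sigma$} with respect to $L$ if it is a finite sum $\sum_i D_iF_i$ with $\sum_i\|D_i\|_L\|F_i\|_L\le\sigma$.

\begin{lemma}\label{lem:taylor}
Let $L$ be a generator, let $R=R(L)$, and let $\Delta$ have cost at most $\sigma$. Then $\|R\Delta R\|\le\sigma$. If $L+\Delta$ is also a generator, then
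\[
\|R(L+\Delta)-R-R\Delta R\|\le36\sigma^2 .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|RD\|\le\|D\|_L$, $\|FR\|\le\|F\|_L$ and
\[
\|FRD\|\le\int_0^\infty e^{-t}\|FP_{t/2}\|\,\|P_{t/2}D\|\,dt\le2\|F\|_L\|D\|_L .
\]
Expanding each $\Delta$ gives $\|R(\Delta R)^j\|\le2^{j-1}\sigma^j$ for $j\ge1$. If $\sigma\le1/4$, the series $\sum_{j\ge0}R(\Delta R)^j$ converges to $(1-L-\Delta)^{-1}$, and the terms with $j\ge2$ contribute at most $4\sigma^2$. Otherwise, since both resolvents are distributions, the norm in question is at most $2+\sigma\le36\sigma^2$.
\qed
\end{proof}

\section{Fast-Forwarding}\label{sec:ff}

A \emph{straight-line program} (SLP) defines a sequence of words. Each is empty, a letter, or the concatenation of two earlier ones, and the last is the word of the SLP. Its image in a group can be computed with one multiplication per line.

\begin{definition}
Let $W,W'$ be random words over an alphabet $A$. We say that $W$ \emph{$(B,\eta)$-imitates} $W'$ if, for every group $G$ of order at most $2^B$ and every $g:A\to G$, the laws of $g(W)$ and $g(W')$ are within total variation distance $\eta$.
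\end{definition}

In our algorithms, the entries of a rate list carry words, stored as lines of an SLP. For the analysis we fix $G$ and $g$, and let $g_a$ be the image of the word of $a$.

\subsection*{Squaring and Pairing}

For a rate list $x$, let $\Phi(x)=0$ if $|x|=0$, and otherwise
\begin{equation}\label{eq:phi}
\Phi(x)=L_x+\frac{L_x^2}{4|x|}
=\sum_a\frac{x_a}{2}(g_a-1)+\sum_{a,b}\frac{x_ax_b}{4|x|}(g_ag_b-1).
\end{equation}
This is the generator of a list with total rate $\frac34|x|$. For $c=1/(1+4|x|)$ we have $1-c=4c|x|$, and thus $(1-L_x)(1+cL_x)=1-\Phi((1-c)x)$. Consequently
\begin{equation}\label{eq:square}
R(L_x)=(1+cL_x)\,R\big(\Phi((1-c)x)\big).
\end{equation}
The first factor is a distribution that is easy to sample: take $a$ with probability $cx_a$, and the empty word otherwise. Logarithmically many uses of~\eqref{eq:square} make the total rate negligible, but each use squares the number of entries. We need to replace the list in~\eqref{eq:phi} by a short one.

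A \emph{move} $v$ is an entry $a$ or an ordered pair $ab$ of entries, all of positive rate; $a=b$ is allowed. We write $|v|\in\{1,2\}$ for its length and $\varphi_v$ for its rate in~\eqref{eq:phi}:
\[
\varphi_a=\frac{x_a}2,\qquad\varphi_{ab}=\frac{x_ax_b}{4|x|}.
\]
Sums over $a\in v$ count multiplicities. For any numbers or algebra elements $\xi_a$,
\begin{equation}\label{eq:marg}
\sum_v\varphi_v\sum_{a\in v}\xi_a=\sum_ax_a\xi_a .
\end{equation}

The procedure $\Pair(x)$ has an integer parameter $K\ge4$. It starts with an empty list $y$ and repeats the following while $|x|>1/K$, always using the current $x$.
\begin{enumerate}
\item For each move $v$, let $m_v$ be the largest number, at most $|x|/K$, that can be subtracted from $x_a$ once per occurrence of $a$ in $v$ without making a rate negative.
\item Choose $v$ with probability $\varphi_v/(m_vZ)$, where $Z=\sum_v\varphi_v/m_v$.
\item Carry out the subtraction. Add to $y$ one entry of rate $m_v$, whose word is the concatenation of the words in $v$.
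\end{enumerate}
It then returns $y$.

\begin{lemma}\label{lem:pair}
Let $x$ have $N$ entries and $|x|\le\Lambda$, where $\Lambda\ge1$. Then $y=\Pair(x)$ satisfies:
\begin{enumerate}
\item[(a)] $y$ has at most $N+K\ln(K\Lambda)+1$ entries;
\item[(b)] $|y|\le|x|$ always, and $\E|y|\le\frac34|x|$;
\item[(c)] $\|\E R(L_y)-R(\Phi(x))\|=O\big(B^2\ln(K\Lambda)/K\big)$, with an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each iteration either brings a rate to zero or reduces $|x|$ by at least the fraction $1/K$.

(b) The sum $|x|+|y|$ never increases. In one iteration, $|y|$ grows in expectation by $\sum_v\varphi_v/Z=\frac34|x|/Z$. By~\eqref{eq:marg}, $|x|$ drops in expectation by $|x|/Z$. So $|y|+\frac34|x|$ is a martingale, and by (a) the number of iterations is bounded.

(c) We follow the generator $L=L_y+\Phi(x)$ through the loop. Condition on the state at the start of an iteration. Write $R=R(L)$, $s=|x|$ and $D=L_x/s$.

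\emph{The effect of a move.} For a move $v$, let
\[
s_v=s-|v|m_v\ge s/2,\qquad C_v=\sum_{a\in v}(g_a-1-D),
\]
and put $Y_a=0$ and $Y_{ab}=(g_a-1)(g_b-1)$. Since $g_ag_b-1=(g_a-1)+(g_b-1)+Y_{ab}$, the move adds $m_vY_v$ to $L_y+L_x$. It turns $L_x$ into $s_vD-m_vC_v$ and $|x|$ into $s_v$. By the first expression in~\eqref{eq:phi}, it therefore adds to $L$ the element
\[
\Delta_v=m_vA_v+\frac{m_v^2}{4s_v}C_v^2,
\qquad\text{where}\quad
A_v=Y_v-\tfrac14\big(|v|D^2+DC_v+C_vD\big).
\]
We have $\sum_v\varphi_vY_v=sD^2/4$. By~\eqref{eq:marg}, also $\sum_v\varphi_v|v|=s$ and $\sum_v\varphi_vC_v=0$. Hence
\begin{equation}\label{eq:zero}
\E[m_vA_v]=\frac1Z\sum_v\varphi_vA_v=0 .
\end{equation}

\emph{The cost of a move.} By~\eqref{eq:phi}, $L$ is the generator of a list that contains each $g_a$ with rate $x_a/2$. Lemma~\ref{lem:ent} gives $\sum_ax_a\|g_a-1\|_L^2\le6B$. Put $\omega=\sqrt{6B/s}$ and $\rho_a=\|g_a-1\|_L+\omega$. Then
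\[
\|D\|_L\le\omega,\qquad\|C_v\|_L\le\sum_{a\in v}\rho_a,\qquad\sum_ax_a\rho_a^2\le24B .
\]
Let $\beta_a=\rho_a\omega$, $\beta_{ab}=\rho_a\rho_b$ and $\gamma_v=\sum_{a\in v}\rho_a^2$. Term by term, $A_v$ has cost at most $3\beta_v$ and $C_v^2$ has cost at most $2\gamma_v$. So $\Delta_v$ has cost at most
\[
\sigma_v=3m_v\beta_v+m_v^2\gamma_v/s .
\]
We shall use four bounds:
\[
\sum_v\varphi_v\beta_v^2\le\frac{216B^2}{s},\qquad
\sum_v\varphi_v\gamma_v\le24B,\qquad
m_v\gamma_v\le48B,\qquad
m_v\le\frac sK .
\]
In the first, single entries contribute at most $12B\omega^2$ and pairs at most $(24B)^2/(4s)$. The second follows from~\eqref{eq:marg}. The third holds because $m_v\le x_a$ for $a\in v$.

\emph{The bias of one iteration.} By~\eqref{eq:zero} and Lemma~\ref{lem:taylor},
\[
\|\E[R\Delta_vR]\|\le\E\Big[\frac{m_v^2\gamma_v}s\Big]=\frac1Z\sum_v\varphi_v\gamma_v\frac{m_v}{s}\le\frac{24B}{KZ}.
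\]
Moreover,
\[
\E[\sigma_v^2]\le\frac1Z\sum_v\varphi_v\Big(18\,m_v\beta_v^2+2\gamma_v\,(m_v\gamma_v)\frac{m_v^2}{s^2}\Big)
=O\Big(\frac{B^2}{KZ}\Big).
\]
Each $L+\Delta_v$ is a generator, and $1/Z=\E[(s-s_v)/s]$. Lemma~\ref{lem:taylor} now yields
\[
\|\E R(L+\Delta_v)-R(L)\|\le O(B^2/K)\cdot\E\Big[\frac{s-s_v}{s}\Big]\le O(B^2/K)\cdot\E\Big[\ln\frac{s}{s_v}\Big].
\]

\emph{Summation.} Along every execution the logarithms telescope to at most $\ln(2K\Lambda)$, because $s_v\ge s/2>1/(2K)$. At the start, $L$ is $\Phi$ of the input list. At the end, $\|L-L_y\|\le2/K$, and~\eqref{eq:lip} applies. Adding up the errors proves~(c).
\qed
\end{proof}

\begin{remark}
Part (c) concerns the average of $R(L_y)$ over the random list $y$. An individual list need not give a good approximation. The average is all that a sampler needs, provided that it draws a fresh list for each sample.
\end{remark}

\begin{lemma}\label{lem:geom}
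Given a list $x$ of letters with rational rates, and given $B$ and $\eta$, one can sample an SLP whose word $(B,\eta)$-imitates the geometric word of $x$. The time is polynomial in the bit size of $x$, in $B$ and in $1/\eta$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max(1,|x|)$, $J=\lceil\log_{4/3}(K\Lambda)\rceil$ and $x^0=x$. For $j=0,\dots,J-1$, put $c_j=1/(1+4|x^j|)$ and do the following.
\begin{enumerate}
\item Append to the output the word of $a$ with probability $c_jx^j_a$, and nothing with the remaining probability.
\item Independently, run $\Pair((1-c_j)x^j)$. If the result has $N$ entries, round its rates down to multiples of $1/(KN)$. Call this list $x^{j+1}$.
\end{enumerate}
With $U_j=1+c_jL_{x^j}$, the image of the output has law $\E[U_0\cdots U_{J-1}]$. Let
\[
W_j=\E\big[U_0\cdots U_{j-1}R(L_{x^j})\big],\qquad\text{so that } W_0=R(L_x).
\]
Conditioning on $x^0,\dots,x^j$ and using~\eqref{eq:square}, Lemma~\ref{lem:pair}(c) and, for the rounding,~\eqref{eq:lip}, we get $\|W_{j+1}-W_j\|=O(B^2\ln(K\Lambda)/K)$. By~\eqref{eq:lip} and Lemma~\ref{lem:pair}(b), the output law differs from $W_J$ by at most $2\,\E|x^J|\le2/K$. The total error is $O(B^2\ln^2(K\Lambda)/K)$. This is at most $\eta$ for some $K$ polynomial in $B$, $1+\log\Lambda$ and $1/\eta$.

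By Lemma~\ref{lem:pair}(a), each round lengthens the list by at most $K\ln(K\Lambda)+1$, so there are polynomially many iterations in all. Each adds at most one line to the SLP and multiplies the common denominator of the rates by at most $2K$. Rounding resets that denominator after each round. Thus all numbers have polynomially many bits.
\qed
\end{proof}

\subsection*{Markov Control and Exact Times}

\begin{theorem}\label{thm:ff}
Given a control chain $\ctl$, an integer $B\ge1$ and $\eta>0$, a randomised algorithm outputs an SLP whose word $(B,\eta)$-imitates
\begin{enumerate}
\item[(a)] the complete run of $\ctl$, if $\ctl$ is terminating;
\item[(b)] the first $T$ steps of $\ctl$, if $\ctl$ has no final states and $T$ is given.
\end{enumerate}
Its running time is polynomial in the bit size of $\ctl$, $B$, $1/\eta$ and, in (b), $\log T$.
\end{theorem}

\begin{proof}
(a) Assume that the initial state $q_0$ is not final. Delete unreachable states and merge the final ones into a state $\dagger$. Let $\lambda(e)$ be the expected number of traversals of the edge $e$, which is found by solving a linear system. Add an edge $e_*$ from $\dagger$ to $q_0$ with $\lambda(e_*)=1$. Now $\lambda$ is a circulation. Decompose it into at most $|E|+1$ simple cycles $C$, possibly self-loops, with weights $\lambda_C$. Call the cycles through $e_*$ \emph{special} and the others \emph{ordinary}. Special cycles have total weight $1$, and ordinary cycles avoid $\dagger$.

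Place a token at $q_0$ and draw cycles independently, with probabilities proportional to their weights. When the drawn cycle contains the token, move the token one edge along it. The token then leaves a state along $e$ with probability proportional to $\lambda(e)$, which is the probability of $e$ in $\ctl$. So its path up to $\dagger$ is a run of $\ctl$.

Cut the sequence of cycles into \emph{rounds}, each ending with a special cycle. The rounds are independent. Each consists of the geometric word of the list of ordinary cycles, followed by an independent special cycle. The token can reach $\dagger$ only at the end of a round. Every cycle permutes $Q$, so the positions after successive rounds form a doubly stochastic Markov chain. In such a chain every mean return time is at most $|Q|$. One round takes $\dagger$ to $q_0$, so the expected number of rounds from $q_0$ to $\dagger$ is below $|Q|$. Stopping after $r=\lceil2|Q|/\eta\rceil$ rounds costs error at most $\eta/2$.

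Given $g:E\to G$, the bijections of $Q\times G$ of the form $(q,h)\mapsto(\tau(q),h\,\chi(q))$ form a group, the wreath product, of order at most $2^{B'}$ with $B'=|Q|(B+|Q|)$. Each cycle acts as such a bijection, recording the move of the token and the image of the edge used. The image of the token's path is a function of the images of the rounds in this group. We may therefore replace each of the $r$ geometric words by an independent $(B',\eta/(2r))$-imitation from Lemma~\ref{lem:geom}.

Finally, an SLP over cycles is converted into an SLP over edges. For every line and every $q\in Q$, record the path and the end position of a token that starts at $q$. This multiplies the size by $|Q|$.

(b) Suppose that we are in state $q$ with $t\ge1$ steps to go. Run $\ctl$ from $q$, stopping before each step with probability $1/(t+1)$. If the number $n$ of steps is at most $t$, keep them and replace $t$ by $t-n$. Otherwise discard them. Repeat until $t=0$. The lengths are independent of the choices of edges, so the kept steps are distributed as the first $T$ steps of $\ctl$.

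Each value $n\le t$ has probability at least $1/(e(t+1))$. Hence an attempt at least halves $t$ with probability at least $1/(2e)$. The expected number of attempts is at most $6(\log_2T+1)$, and stopping after $r=\lceil18(\log_2T+1)/\eta\rceil$ attempts costs error at most $\eta/3$. Using $n\bmod M$ in place of $n$, with $M=\lceil3rT/\eta\rceil$, costs at most another $\eta/3$ by Markov's inequality.

Each attempt is the run of a terminating control chain, with one stopping edge per state. Its image in $G$, its length modulo $M$ and the state at which it stops are all recorded by a labelling in $G\times\Z_M\times\Z_{|Q|}$. Apply (a) to this group with error $\eta/(3r)$, and erase the stopping edges.
\qed
\end{proof}

\section{Computing $\tv_\alpha$}\label{sec:comp}

By \emph{approximating} a number within $\eta$, we mean returning a value at distance at most $\eta$ from it with probability at least $2/3$. By symmetry, it suffices to treat $\delta(\pi,\pi')$. We obtain error $O(\eta)$ with an absolute constant, which rescaling $\eta$ removes.

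\begin{theorem}\label{thm:lmc}
Let $\lmc$ be an LMC, and let $\kappa$ be a given bound on the expected number of non-invertible steps in an infinite run from $\pi$ and from $\pi'$. Then $\tv_\alpha(\pi,\pi')$ can be approximated within $\eta$ in randomised time polynomial in $\kappa$, $1/\eta$ and the bit sizes of $\lmc,\pi,\pi',\alpha$.
\end{theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:horizon}. Run $\lmc$ from $\pi$, stopping before each step with probability $\eta/T$. Let $u$ be the resulting trace and $n$ the number of steps. The variable
\[
X=\big(1-\alpha p'(u)/p(u)\big)_+\in[0,1]
\]
has mean $\E\delta_n$. Since $\Pr[n<T]\le\eta$, this mean is within $2\eta$ of $\delta(\pi,\pi')$. We show how to sample $X$ with bias $O(\eta)$; averaging $O(\eta^{-2})$ independent samples then proves the theorem.

Cut the run into \emph{segments}, each consisting of invertible steps followed by one non-invertible step or by the stop. Each segment is the run of a terminating control chain. Except with probability $2\eta$, there are at most $r=\lceil(\kappa+1)/\eta\rceil$ segments, and $n<M=\lceil T/\eta^2\rceil$.

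Let $E$ be the set of edges of $\lmc$ and let $V=\Z_M^{E\cup\{\bot\}}$. Let $G$ be the group of bijections of $S\times V$ of the form $(t,z)\mapsto(\tau(t),z+\chi(t))$. Then $\log|G|$ is polynomially bounded. For an invertible label pair $(a,b)$, define $g_{ab}\in G$ as follows. The permutation $\tau$ is any extension of the partial injection formed by the edges from $a$-labelled to $b$-labelled states. The vector $\chi(t)$ is the unit vector of the edge of this injection that leaves $t$, or of $\bot$ if there is none. Label each invertible edge $(s,t)$ by $g_{\ell(s)\ell(t)}$, and every other edge by the identity. In an additional cyclic factor, record how the segment ends.

Consider fewer than $M$ invertible steps, with trace $w$, and a state $t$ carrying the first label of $w$. At most one path from $t$ has trace $w$. Let $(\tau,\chi)$ be the product in $G$. The path exists exactly when the $\bot$-coordinate of $\chi(t)$ is zero. In that case it ends in $\tau(t)$, and $\chi(t)$ counts its edges, which determines its probability.

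The product thus tells us how to update, across the whole segment, the two vectors that give the probability of emitting the trace so far and being in each state, from $\pi$ and from $\pi'$. The closing non-invertible step is an ordinary vector--matrix multiplication. The final vectors sum to $p(u)$ and $p'(u)$. Only additions and multiplications of nonnegative numbers occur, with powers computed by repeated squaring. So floating-point numbers with polynomially many bits give both values within a factor $1+\eta$, and $X$ within $O(\eta)$.

It remains to sample each segment by Theorem~\ref{thm:ff}(a) with error $\eta/r$. We return $0$ if the sampled data are invalid or more than $r$ segments are needed.
\qed
\end{proof}

\begin{remark}
For a chain that is acyclic apart from one sink with its own label, $\kappa=|S|$ suffices, which recovers the result of~\cite[Theorem~10]{Kie18}. One can take $\kappa=0$ whenever no state has two successors, or two predecessors, with the same label.
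\end{remark}

\begin{theorem}\label{thm:prog}
Let $s,s'$ be states of the LMC denoted by a group program.
\begin{enumerate}
\item[(a)] In time polynomial in the size of the program and $1/\eta$, one can construct a Boolean circuit with random inputs that samples the running time and the output from $s$, within total variation distance $\eta$.
\item[(b)] With an NP oracle, $\tv_\alpha(s,s')$ can be approximated within $\eta$ in randomised time polynomial in the size of the program, $\alpha$ and $1/\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The expected running time depends only on the control chain and can be computed in polynomial time. Choose an integer $M$ exceeding $3/\eta$ times this value. The product of the operations, the running time modulo $M$ and the final control state are recorded by a labelling in $G\times\Z_M\times\Z_{|Q|}$. Apply Theorem~\ref{thm:ff}(a) with error $\eta/3$, evaluate the SLP, multiply on the left by the initial data and apply $f$. Simulating the random choices by fair coins, with error $\eta/3$, turns this polynomial-time algorithm into a circuit.

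(b) Construct circuits for $s$ and $s'$ with error $\eta/(1+\alpha)$, and let $\tilde p,\tilde p'$ be their output distributions. Then $\delta(s,s')$ is within $\eta$ of $\E_{z\sim\tilde p}(1-\alpha\tilde p'(z)/\tilde p(z))_+$. By Stockmeyer's theorem~\cite{Sto85}, the number of inputs on which a circuit outputs $z$ can be estimated within a factor $1+\eta$, with exponentially small failure probability, in randomised polynomial time with an NP oracle. This gives the integrand within $O(\eta)$, and we average over $O(\eta^{-2})$ samples.
\qed
\end{proof}

In the sampler, inverses in $G$ were needed only for Lemma~\ref{lem:ent}, where multiplication had to preserve entropy. The next result, proved in Appendix~\ref{app:monoid}, shows that the hypothesis cannot be dropped unless PSPACE collapses to the polynomial hierarchy.

\begin{theorem}\label{thm:monoid}
Given a monoid program and states $s,s'$, it is PSPACE-hard to distinguish the case $\tv_1(s,s')=0$ from the case in which $\tv_\alpha(s,s')\ge0.99$ for all $\alpha\ge1$.
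\end{theorem}

\section{Conclusion and Further Work}

Random walks on finite groups can be sampled at any prescribed time, to inverse-polynomial accuracy, at a cost polylogarithmic in the time and in the order of the group. This makes the true privacy parameter accessible for long-running systems with invertible dynamics, however many hidden states they have.

Our algorithms do not resolve exponentially small values of $\delta$, and they leave the gap between \#P and PSPACE for general LMCs open. In Theorem~\ref{thm:lmc}, a running time polynomial in $\log(1/\eta)$ is unlikely, because that problem is \#P-hard already for acyclic chains~\cite{Kie18}. We know of no such obstacle for Theorem~\ref{thm:ff}. A sampler with that dependence on $\eta$ would allow loops to be eliminated while preserving cryptographically small $\delta$. It would also be interesting to identify the classes of monoids that admit fast-forwarding.

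\appendix

\section{Proving Lemma~\ref{lem:horizon}}\label{app:horizon}

We make the convergence argument of~\cite{CK14} quantitative. Let $n=|S|$ and let $d$ be a common denominator of the transition probabilities. Define matrices $M_a(s,t)=\mu_s(t)\,[\ell(t)=a]$ and extend them to words by multiplication. For a row vector $z$, put
\[
|z|_t=\sum_{v\in\Sigma^t}|zM_v\mathbf 1| .
\]
This is nondecreasing in $t$ and at most $\|z\|_1$.

\begin{claim}
For all $z$ and $t$, we have $|z|_t\le\Gamma|z|_n$, where $\Gamma=n\cdot n!\cdot d^{n^2}$.
\end{claim}

\begin{proof}
The span of the vectors $M_v\mathbf1$ with $|v|\le j$ grows strictly with $j$ until it stabilises. So the span of all of them has a basis $b_1,\dots,b_k$ of such vectors with $|v|<n$. Choose $k$ states on which these vectors form an invertible matrix. Its entries lie in $[0,1]$ and are multiples of $d^{-n}$, so the entries of its inverse are at most $(k-1)!\,d^{nk}$ in absolute value. There is therefore a vector $z'$ with $z'b_i=zb_i$ for all $i$ and $\|z'\|_1\le\Gamma\max_i|zb_i|\le\Gamma|z|_n$. Finally, $|z|_t=|z'|_t\le\|z'\|_1$.
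\qed
\end{proof}

Let $N=\lceil8\alpha\Gamma^2/\eta^2\rceil$ and $T=nN$. Write $w(u)=\sqrt{p(u)p'(u)}$. The numbers $F_t=\sum_{u\in\Sigma^{t+1}}w(u)$ are nonincreasing and lie in $[0,1]$. Hence $F_t-F_{t+n}\le1/N$ for some $t\le T$. Fix this $t$.

For $u\in\Sigma^{t+1}$ with $w(u)>0$, let $z_u$ be the difference of the conditional laws of the current state given $u$, under $\pi$ and $\pi'$. Any two distributions satisfy $\|P-P'\|_1^2\le8(1-\sum\sqrt{PP'})$. Applied to the next $n$ labels, this gives
\[
\sum_uw(u)\,|z_u|_n^2\le8(F_t-F_{t+n})\le8/N .
\]
For $a,b\ge0$ we have $aP-bP'\le(a-b)_+P+\min(a,b)(P-P')$ pointwise. Take $a=p(u)$ and $b=\alpha p'(u)$, so that $\min(a,b)\le\sqrt\alpha\,w(u)$, and let $P,P'$ be the conditional laws of the next $j$ labels. Words $u$ with $w(u)=0$ contribute equally to $\delta_t$ and $\delta_{t+j}$. By the claim and Cauchy--Schwarz,
\[
\delta_{t+j}-\delta_t\le\sqrt\alpha\,\Gamma\sum_uw(u)\,|z_u|_n\le\sqrt\alpha\,\Gamma\sqrt{8/N}\le\eta .
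\]
Let $j\to\infty$ and use $\delta_t\le\delta_T$.
\qed

\section{Proving Theorem~\ref{thm:monoid}}\label{app:monoid}

We reduce from the standard PSPACE-complete problem of deciding, for a circuit $F:\{0,1\}^n\to\{0,1\}^n$, whether its $2^n$-fold iterate maps $0^n$ to $1^n$.

\paragraph{The monoid.}
A \emph{token} is a triple $(c,c',b)$ of $n$-bit strings. For a word $w$ over $\{0,1,\#\}$, we define token sequences $w_0,\dots,w_n$. The sequence $w_0$ contains, in order, a token $(c,F(c),b)$ for each factor $cb\#$ of $w$ with $c,b\in\{0,1\}^n$. For $j\ge1$, consecutive tokens $(c,c',b)$ and $(d,d',b')$ of $w_{j-1}$ \emph{match} if
\[
c'=d,\qquad b_j=0,\qquad b'_j=1 .
\]
The sequence $w_j$ contains, in order, a token $(c,d',b)$ for each match.

The \emph{summary} of $w$ consists of its first and last $2n$ letters (all of $w$ if it is shorter), the first and last token of each nonempty $w_j$, and a flag that says whether $w_n$ contains a token of the form $(0^n,1^n,b)$.

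We claim that $(uv)_j=u_jz_jv_j$, where $z_j$ has at most $j+1$ tokens and is computable from the summaries of $u$ and $v$. For $j=0$, at most one factor $cb\#$ crosses the boundary. For $j\ge1$, the sequence $z_j$ comes from the matches among the last token of $u_{j-1}$, the tokens of $z_{j-1}$ and the first token of $v_{j-1}$, omitting any that do not exist. It follows that having the same summary is a congruence. Thus the summaries form a monoid whose elements have polynomially many bits and can be multiplied in polynomial time.

\paragraph{Random words.}
Let $w$ be an infinite sequence of independent \emph{blocks} $cb\#$, with $c,b$ uniform. We show by induction that the tokens of $w_j$ are independent and identically distributed, of the form $(c,F^{2^j}(c),b)$ with $(c,b_{j+1},\dots,b_n)$ uniform. This is clear for $j=0$.

Matches in $w_{j-1}$ cannot overlap, so the process starts afresh after each match. This gives independence. A token with $b_j=0$ cannot match its predecessor, and it matches its successor with probability $2^{-n-1}$, whatever its other components are. So $(c,b_{j+1},\dots,b_n)$ is uniform in the left token of the first match, as required.

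By considering disjoint pairs, the first match occurs within $2^{n+3}$ tokens in expectation. By Wald's identity, the expected number of blocks until $w_n$ contains a token with $c=0^n$ is at most $N=2^n\cdot2^{n(n+3)}$.

\paragraph{The program.}
The controller has two identical copies, indexed by a secret bit. Each repeatedly multiplies the data by the letters of a random block, and halts after each block with probability $1/(100N)$. The output is the conjunction of the secret bit and the flag. Let $s$ and $s'$ start the copies $1$ and $0$ respectively, with the identity as data.

If $F^{2^n}(0^n)\ne1^n$, the flag is never set and $\nu_s=\nu_{s'}$. Otherwise, the probability of halting before the flag is set is at most $N/(100N)$. The output $1$ then has probability at least $0.99$ from $s$ and probability $0$ from $s'$.
\qed

\end{document}
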